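\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\F}{\mathcal{F}}

\title{Good Row-Sparsest Generalized Inverses Near Every Matrix:\\
A Smoothed Goreinov--Tyrtyshnikov--Zamarashkin Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A row-sparsest ah-symmetric reflexive generalized inverse of a rank-$r$ matrix is determined by a choice of $r$ of its $n$ columns. For $r$ proportional to $n$, the published guarantees lose a factor of order $\sqrt r$ in the 2,1-norm and a factor of order $n$ in the spectral norm. We prove that a Gaussian perturbation of any fixed size, applied to any matrix, lowers these factors to $O(r^{1/4})$ and $\sqrt{3n/4}$, with probability tending to one. The constant $3/4$ does not depend on the size of the perturbation. In particular, the 1997 conjecture of Goreinov, Tyrtyshnikov and Zamarashkin holds, with its conjectured constant, for almost all small perturbations of every subspace of proportional dimension. Both exponents are optimal. The proof is nonconstructive, and we show that a selection rule that is stable under resampling a column cannot improve the factor $\sqrt r$ by a power of $r$.
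\end{abstract}

\section{Introduction}

Among the generalized inverses of $A\in\R^{m\times n}$, the Moore--Penrose pseudoinverse $A^\dagger$ has the least spectral norm, but usually none of its rows is zero. Sparser alternatives come from giving up part of its characterization.

\begin{theo}[\cite{Penrose}]
Exactly one $H\in\R^{n\times m}$, namely $A^\dagger$, satisfies
\[
\text{\rm(P1) } AHA=A,\quad \text{\rm(P2) } HAH=H,\quad
\text{\rm(P3) } (AH)^\top=AH,\quad \text{\rm(P4) } (HA)^\top=HA .
\]
\end{theo}

Property (P1) defines a \emph{generalized inverse}, which is \emph{reflexive} under (P2) and \emph{ah-symmetric} under (P3). Under (P1) and (P3), the vector $Hb$ is a least-squares solution for every right-hand side $b$, and each zero row of $H$ removes a variable from the fitted model.

Let $r$ be the rank of $A$. A generalized inverse needs at least $r$ nonzero rows. This minimum is attained by the \emph{column-block solutions} $H_T$ of \cite{XFLP}: choose a set $T$ of $r$ linearly independent columns, place $A[\cdot,T]^\dagger$ in the rows $T$, and set the other rows to zero. Every $H_T$ satisfies (P1)--(P3). Our question is how much norm must be paid for this sparsity. We compare $\|H_T\|_2$ with $\|A^\dagger\|_2$, and we compare $\|H_T\|_{2,1}$, the sum of the Euclidean norms of the rows, with
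\[
z^*:=\min\{\|H\|_{2,1}~:~AHA=A\}.
\]

We answer the question in the setting of smoothed analysis. Fix $\alpha\in(0,1/2)$. Throughout, $\alpha n\le r\le(1-\alpha)n$ and
\begin{equation}\label{eq:model}
A=UR,\qquad R=R_0+\frac{\nu}{\sqrt n}\,G\in\R^{r\times n},\qquad \|R_0\|_2\le1,\qquad 0<\nu\le1 .
\end{equation}
Here $U\in\R^{m\times r}$ has orthonormal columns, $G$ has independent standard Gaussian entries, and $R_0$ is otherwise arbitrary. After scaling, every rank-$r$ matrix has the form $UR_0$. The perturbation keeps its column space and has spectral norm of order $\nu$. The nonzero rows of $H_T$ form the matrix $R[\cdot,T]^{-1}U^\top$, so $H_T$ and $R[\cdot,T]^{-1}$ have the same spectral, Frobenius and 2,1-norms.

\smallskip
\noindent{\bf Notation.}
We write $Y_I:=Y[\cdot,I]$. An \emph{$r$-set} is an $r$-element subset of $\{1,\dots,n\}$. The spectral, Frobenius, nuclear and entrywise 1-norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. For a $k\times l$ matrix $Y$, $\smin(Y)$ is the least of its $\min\{k,l\}$ singular values, and $N(Y,y)$ is the number of them that are at most $y$. The letter $G$, with or without decorations, denotes a standard Gaussian matrix. We put $h(p):=-p\ln p-(1-p)\ln(1-p)$. We always take $n$ sufficiently large. \emph{With high probability} means with probability tending to one as $n\to\infty$, uniformly in $r$ and $R_0$.

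\smallskip
\noindent{\bf Literature.}
Xu, Fampa, Lee and Ponte \cite{XFLP}, extending \cite{FL18}, showed that a determinant local search finds a column-block solution within a factor of about $r$ of the minimum 1-norm. Ponte, Fampa, Lee and Xu \cite{PFLX} obtained the same factor for the 2,1-norm. They also measured how the 2,1-norm grows as the number of nonzero rows is forced down to $r$, on random instances with $n=2r$. That trade-off is our starting point. Fampa and Lee \cite{FL26} reached the factor $\sqrt{2r}$ by local search with $2r$ rows. A factor $\sqrt r$ with exactly $r$ rows follows from the proportional volume sampling of Nikolov, Singh and Tantipongpipat \cite{NST}, because $(z^*)^2$ is the value of a continuous A-optimal design problem.

For the spectral norm, the maximum-volume argument gives $\|H_T\|_2^2\le(r(n-r)+1)\|A^\dagger\|_2^2$; see \cite{HP,GE}. Volume sampling and its derandomizations give the same bound \cite{AB,KO}. When $r$ is proportional to $n$, every published general bound that we know is of order $n^2$. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that $n$ suffices: every real $n\times r$ matrix with orthonormal columns should have an $r\times r$ submatrix whose inverse has spectral norm at most $\sqrt n$. This \emph{GTZ conjecture} would be sharp \cite{Nesterenko}. It was recently proved for $r=2$ \cite{SP}, and it is open for $3\le r\le n-3$ once $n\ge8$; see \cite{Sun} for its status.

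The perturbation in \eqref{eq:model} does not close this gap in any direct way. For a block chosen in advance, the smoothed analysis of Sankar, Spielman and Teng \cite{SST} gives $\|R_T^{-1}\|_2^2=O(n^2/\nu^2)$, which is the true order when $R_0=0$.

Our contribution is to establish the following, for every $R_0$ and with high probability.
\begin{itemize}
\item[($i$)] For every fixed $\nu>0$, some $T$ has $\|H_T\|_2^2\le\frac34 n\|A^\dagger\|_2^2$ (Theorem \ref{thm:main}). This is our main result. It gives the GTZ conjecture for small random perturbations of every subspace (Corollary \ref{cor:gtz}).
\item[($ii$)] For every $\nu\ge n^{-1/4}$, some $T$ has $\|H_T\|_{2,1}=O(\nu^{-2}r^{1/4})\,z^*$ (Theorem \ref{thm:poly}).
\end{itemize}
For $R_0=0$ and $\nu=1$, we show that both exponents are optimal, and that stable selection rules lose a factor of at least order $\sqrt{r/\log r}$ in the 2,1-norm. We do not settle the GTZ conjecture itself, which concerns $\nu=0$.

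The idea behind ($i$) is that the noise makes each block well conditioned with a probability that may be exponentially small, but there are exponentially many blocks. A suitably weighted volume sampling has enough entropy to pay for that probability, whatever $R_0$ is. The remaining difficulty is that all blocks see the same noise. We credit the tools that we borrow where we use them.

\smallskip
\noindent{\bf Organization.}
In \S\ref{sec:lift}, we prove an inequality for unions of rare Gaussian events and deduce ($ii$). In \S\ref{sec:gtz}, we prove ($i$). In \S\ref{sec:lower}, we give the lower bounds, and in \S\ref{sec:concl}, we state what remains open. Appendix \ref{app} contains a routine random-matrix estimate.

\section{Improving the exponent for the 2,1-norm}\label{sec:lift}

\begin{theo}\label{thm:poly}
There is $C=C(\alpha)$ such that, for $n^{-1/4}\le\nu\le1$, with high probability some $r$-set $T$ satisfies
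\[
\|H_T\|_2\le C\nu^{-2}\sqrt n\qquad\text{and}\qquad \|H_T\|_{2,1}\le C\nu^{-2}r^{1/4}z^* .
\]
\end{theo}

\begin{rema}
We have $\|H\|_{2,1}\le\|H\|_1\le\sqrt m\,\|H\|_{2,1}$. So if $m=O(r)$, as in the experiments of \cite{PFLX}, then the same $H_T$ is within a factor $O(\nu^{-2}r^{3/4})$ of the minimum 1-norm.
\end{rema}

We will use the following tail bound. It is due to Szarek \cite{Szarek} for $M=0$. The general case follows from the real version, given in \cite[Section 2]{BGKS}, of a comparison theorem of \'Sniady.

\begin{theo}[\cite{Szarek,BGKS}]\label{thm:szarek}
There is an absolute constant $C_1$ such that, for $M\in\R^{k\times k}$, $v,y>0$ and $1\le j\le k$,
\[
\Prob\big(N(M+\sqrt v\,G,\,y)\ge j\big)\le\big(C_1\,y\sqrt{k/v}\,/j\big)^{j^2}.
\]
\end{theo}

\begin{defi}
A matrix $Y\in\R^{r\times n}$ is \emph{$(\delta,\kappa)$-regular} if
\begin{itemize}
\item $\|Y\|_2\le6$;
\item $\smin(Y_I)\ge\kappa$ for every nonempty $I$ with $\big||I|-r\big|\ge\delta n$;
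\item $N(Y_T,y)\le\max\{3\sqrt n,\,ny/\kappa\}$ for every $r$-set $T$ and every $y\ge0$.
\end{itemize}
A family of $r$-sets is \emph{$\delta$-separated} if $|S\setminus T|\ge\delta n$ for all distinct members $S,T$.
\end{defi}

\begin{lemm}\label{lem:regular}
For each $\delta\in(0,1/2)$ there is $c_\delta\in(0,1]$ with the following property. Let $\kappa:=c_\delta\nu$ and $Y:=R_0+\sqrt v\,G$, where $\nu^2/(2n)\le v\le\nu^2/n$. Then $Y$ is $(\delta,\kappa)$-regular with probability at least $1-10^{-n}$. Moreover, for each $r$-set $T$ and each $j_0>0$,
\begin{equation}\label{eq:single}
\Prob\big(N(Y_T,y)>\max\{j_0,ny/\kappa\}\text{ for some }y\big)\le2e^{-j_0^2}.
\end{equation}
\end{lemm}

The proof is in Appendix \ref{app}. We record two consequences of the definitions. If $Y$ is regular and $i>3\sqrt n$, then the $i$-th smallest singular value of $Y_T$ is at least $\kappa i/n$. Hence
\begin{equation}\label{eq:frob}
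\|Y_T^{-1}\|_F^2\le\beta\sqrt n\,\|Y_T^{-1}\|_2^2+\frac{2n^{3/2}}{\beta\kappa^2}\qquad\text{for every }\beta\ge3 .
\end{equation}
Next, for a given $S$, at most $e^{2h(\delta)n}$ $r$-sets $T$ have $|S\setminus T|<\delta n$. So, by greedy coloring,
\begin{equation}\label{eq:color}
\text{the $r$-sets can be partitioned into at most $e^{2h(\delta)n}$ $\delta$-separated families.}
\end{equation}

The next lemma guarantees that one of many rare events occurs. The events are arbitrary, and their pairwise correlations may be close to one. The lemma is related to Sudakov's minoration and to Borell's reverse hypercontractivity \cite{Borell}, and we prove it by the heat-flow method; see \cite{Ledoux}.

\begin{lemm}\label{lem:union}
Let $g$ be a standard Gaussian vector and $0<\gamma\le1/2$. Let $\mathcal E_1,\dots,\mathcal E_k$ be subspaces with
\[
\langle z,z'\rangle\le(1-\gamma)\|z\|_2\|z'\|_2\qquad\text{for } z\in\mathcal E_i,\ z'\in\mathcal E_l,\ i\ne l .
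\]
For each $i$, let $E_i$ be an event that depends only on the projection of $g$ onto $\mathcal E_i$, with $\Prob(E_i)\ge p_0>0$. Then
\[
\Prob(\text{no $E_i$ occurs})\le 2\,p_0^{-1}k^{-\gamma/2}.
\]
\end{lemm}

\begin{proof}
Let $(g_t)_{0\le t\le 1}$ be a Brownian motion with $g_1=g$, and put $w_i(t):=\Prob(E_i\mid g_t)$. This martingale tends to the indicator of $E_i$ as $t\to1$. For $t<1$ it is a smooth function of $t$ and of the projection of $g_t$ onto $\mathcal E_i$. So $dw_i=\langle z_i,dg_t\rangle$ with $z_i\in\mathcal E_i$.

Put $\rho:=1-\gamma$, $p:=2/\gamma$, $q:=\gamma/2$, $Z:=\sum_iw_i^p$ and $a_i:=w_i^{p/2-1}\|z_i\|_2$. By It\^o's formula, $Z$ has drift $\frac12p(p-1)\sum_ia_i^2$. Its quadratic variation grows at the rate
\[
p^2\Big\|\sum_iw_i^{p-1}z_i\Big\|_2^2
\le p^2\Big(\sum_iw_i^pa_i^2+\rho\Big(\sum_iw_i^{p/2}a_i\Big)^2\Big)
\le p^2(1+\rho Z)\sum_ia_i^2 ,
\]
where we used $w_i\le1$ and the Cauchy--Schwarz inequality. Hence the drift of $(1+\rho Z)^{-q}$ is at most
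\[
\tfrac12\,q\rho p\,(1+\rho Z)^{-q-1}\big((q+1)\rho p-(p-1)\big)\sum_ia_i^2 .
\]
This is nonpositive, because $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. So $(1+\rho Z)^{-q}$ is a bounded positive supermartingale. Its final value is $1$ when no event occurs, and its initial value is at most $(\rho kp_0^p)^{-q}\le2p_0^{-1}k^{-\gamma/2}$.
\end{proof}

Next we show that weak noise preserves a lower bound on the least singular value, even when the norm of the noise is far larger than that bound. Partition a square matrix $Y$ into blocks $Y_{11},Y_{12},Y_{21},Y_{22}$, with $Y_{22}$ invertible. If $\|Y_{12}Y_{22}^{-1}\|_2\le t$ and $\|Y_{22}^{-1}Y_{21}\|_2\le t$, then the block triangular factorization of $Y$ gives
\begin{equation}\label{eq:block}
\smin(Y)\ge(1+t)^{-2}\min\big\{\smin(Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}),\ \smin(Y_{22})\big\}.
\end{equation}
Also, if $Y$ is invertible, then the rank of $Y^{-1}-\diag(0,Y_{22}^{-1})$ is at most the order of $Y_{11}$.

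\begin{lemm}\label{lem:stable}
For each $\epsilon\in(0,1/2]$ there is $c>0$ with the following property. Let $\Sigma$ be a square diagonal matrix with diagonal entries at least $b>0$, and suppose that $N(\Sigma,y)\le ny/\kappa$ for all $y\ge b$. If $v\le c\kappa b/n$, then $\smin(\Sigma+\sqrt v\,G)\ge(1-\epsilon/2)b$ with probability at least $1/2$.
\end{lemm}

\begin{proof}
For $i\ge0$, put $y_i:=2^ib$, and let $I_i$ index the diagonal entries of $\Sigma$ in $[y_i,2y_i)$. Then $|I_i|\le2ny_i/\kappa$. Let $B_i$ be the principal submatrix of $\Sigma+\sqrt v\,G$ indexed by $\bigcup_{l\ge i}I_l$. We expose these matrices in decreasing order of $i$, aiming to maintain
\begin{equation}\label{eq:induct}
\smin(B_i)\ge(1-\epsilon/2)y_i,\qquad \|B_i^{-1}\|_F\le15\sqrt{n/(\kappa y_i)} .
\end{equation}
Empty blocks impose no condition.

Condition on a matrix $B_{i+1}$ that satisfies \eqref{eq:induct}, and partition $Y:=B_i$ with $Y_{22}=B_{i+1}$. Then $\|Y_{22}^{-1}\|_2\le1/y_i$. Put $e_i:=\sqrt{vn/(\kappa y_i)}\le\sqrt c\,2^{-i/2}$. We use Gordon's inequality $\E\|PGQ\|_2\le\|P\|_2\|Q\|_F+\|P\|_F\|Q\|_2$ (see \cite[Proposition 10.1]{HMT}). It shows that each of
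\[
\frac{\|Y_{11}-\Sigma[I_i,I_i]\|_2}{y_i},\qquad \|Y_{12}Y_{22}^{-1}\|_2,\qquad \|Y_{22}^{-1}Y_{21}\|_2,\qquad \frac{\|Y_{12}Y_{22}^{-1}Y_{21}\|_2}{y_i}
\]
has expectation $O(e_i)$. For the last one, we use that $Y_{22}^{-1}Y_{21}$ is independent of $Y_{12}$ and has rank at most $|I_i|$. So all four are at most $t:=\epsilon/10$, except with probability $O(e_i/\epsilon)$.

In that case, \eqref{eq:block} gives $\smin(B_i)\ge(1-2t)(1+t)^{-2}y_i\ge(1-\epsilon/2)y_i$. The matrix $B_i^{-1}-\diag(0,B_{i+1}^{-1})$ then has norm at most $3/y_i$ and rank at most $|I_i|$. Therefore
\[
\|B_i^{-1}\|_F\le\big(15/\sqrt2+3\sqrt2\big)\sqrt{n/(\kappa y_i)}\le15\sqrt{n/(\kappa y_i)},
\]
and \eqref{eq:induct} holds for $i$. The total probability of failure is $O(\sqrt c/\epsilon)$, which is at most $1/2$ for small $c$.
\end{proof}

Together, the two lemmas show that if many blocks have only a few small singular values, then fresh noise lifts all of them for at least one block.

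\begin{prop}\label{prop:lift}
For each $\epsilon\in(0,1/2]$ there is $c(\epsilon)\in(0,1]$ with the following property. Let $X\in\R^{r\times n}$ with $\|X\|_2\le6$, let $0<8b\le\kappa\le1$, and let $0<v\le c(\epsilon)\kappa b/n$. Let $\F$ be a nonempty family of $r$-sets such that
\begin{itemize}
\item $\smin(X_{S\cup T})\ge\kappa$ for all distinct $S,T\in\F$;
\item every $S\in\F$ has $N(X_S,b)\le j$, and $N(X_S,y)\le ny/\kappa$ for all $y\ge b$.
\end{itemize}
Then some $S\in\F$ has $\smin\big((X+\sqrt v\,G)_S\big)\ge(1-\epsilon)b$, except with probability at most
\[
10^{-n}+8\exp\Big(\frac{jb^2}{v}-\frac{\kappa^2}{576}\ln|\F|\Big).
\]
\end{prop}

\begin{proof}
Let the diagonal matrix $\Sigma_S$ hold the singular values of $X_S$ that are at most $\kappa/4$, and let $U_S$ and $V_S$ hold the corresponding left and right singular vectors. Define the event
\[
E_S:=\big\{\smin(\Sigma_S+\sqrt v\,U_S^\top G_SV_S)\ge(1-\epsilon/2)b\big\},
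\]
which is the sure event if $\Sigma_S$ is empty.

We first bound $\Prob(E_S)$. Raise to $b$ the entries of $\Sigma_S$ that are below $b$. By Lemma \ref{lem:stable}, the event then has probability at least $1/2$. This change amounts to shifting the mean of $G$ by a matrix of squared Frobenius norm at most $jb^2/v$, so its likelihood ratio has second moment at most $e^{jb^2/v}$. By the Cauchy--Schwarz inequality, $\Prob(E_S)\ge\frac14e^{-jb^2/v}$.

The event $E_S$ depends only on the projection of $G$ onto the space $\mathcal E_S$ of $r\times n$ matrices whose columns lie in the range of $U_S$. For $S\ne T$, and for unit vectors $u$ and $u'$ in the ranges of $U_S$ and $U_T$, we have
\[
\kappa\le\|X_{S\cup T}^\top u\|_2\le\|X_S^\top u\|_2+\|X_T^\top u'\|_2+6\|u-u'\|_2\le\kappa/2+6\|u-u'\|_2 .
\]
So $\langle u,u'\rangle\le1-\gamma$ with $\gamma:=\kappa^2/288$. Applying this column by column, we see that the spaces $\mathcal E_S$ satisfy the hypothesis of Lemma \ref{lem:union}. Outside a set of the stated probability, some $E_S$ therefore occurs and $\|G\|_2\le5\sqrt n$.

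For that $S$, write $Y:=(X+\sqrt v\,G)_S$ in the singular bases of $X_S$, with $Y_{11}$ the matrix in the definition of $E_S$. With $c:=c(\epsilon)$ small, the noise has norm at most $5\sqrt{c\kappa b}\le\kappa/8$. Hence $\smin(Y_{22})\ge\kappa/8\ge b$ and $\|Y_{12}Y_{22}^{-1}Y_{21}\|_2\le200cb$. Moreover, \eqref{eq:block} applies with $t=40\sqrt c$. It gives $\smin(Y)\ge(1-\epsilon)b$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
There are at least $2^{\alpha n}$ $r$-sets. By \eqref{eq:color}, for some $\delta=\delta(\alpha)$ there is a $\delta$-separated family of size at least $2\cdot2^{\alpha n/2}$. With a small constant $c'=c'(\alpha)$, put
\[
\kappa:=c_\delta\nu,\qquad b:=c'\kappa^2/\sqrt n,\qquad v:=c(1/2)\,\kappa b/n,\qquad j:=nb/\kappa .
\]
Split the noise into two independent parts, so that $R=X+\sqrt v\,G'$. Lemma \ref{lem:regular} applies to both $X$ and $R$, so both are $(\delta,\kappa)$-regular with high probability.

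We have $j=c'\kappa\sqrt n\to\infty$. So, by \eqref{eq:single} and Markov's inequality, with high probability at least half of the members $S$ of the family have $N(X_S,y)\le ny/\kappa$ for all $y\ge b$. Apply Proposition \ref{prop:lift} to these members, conditionally on $X$. Because $jb^2/v=c'^2\kappa^2n/c(1/2)$, the probability of failure is $e^{-\Omega(\kappa^2n)}$ when $c'$ is small. We obtain $T$ with $\|R_T^{-1}\|_2\le2/b$, which is the first claim.

By \eqref{eq:frob}, $\|H_T\|_{2,1}\le\sqrt r\,\|R_T^{-1}\|_F=O(\nu^{-2}n^{5/4})$. On the other hand, every generalized inverse satisfies $r=\tr(HA)\le\|A\|_2\|H\|_{2,1}$. So $z^*\ge r/6$, and the second claim follows.
\end{proof}

\section{Attaining the Goreinov--Tyrtyshnikov--Zamarashkin bound}\label{sec:gtz}

The constant in Theorem \ref{thm:poly} grows as the noise shrinks. For the spectral norm, we now remove this dependence. In this section $\nu$ is fixed, and implied constants may depend on $\alpha$ and $\nu$.

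\begin{theo}\label{thm:main}
For every fixed $\nu\in(0,1]$, with high probability some $r$-set $T$ satisfies
\[
\|H_T\|_2^2\le\tfrac34\,n\,\|A^\dagger\|_2^2 .
\]
\end{theo}

\begin{coro}\label{cor:gtz}
Fix $\nu\in(0,1/30]$. Let $Q\in\R^{n\times r}$ be any matrix with orthonormal columns, and let the columns of $\tilde Q$ be an orthonormal basis of the range of $Q+\nu G/\sqrt n$. With high probability, $\tilde Q$ has an $r\times r$ submatrix whose inverse has spectral norm less than $\sqrt n$.
\end{coro}

\begin{proof}
Take $R_0:=Q^\top$. With high probability, the singular values of $R$ lie in $[1-2\nu,1+2\nu]$. So the set $T$ of Theorem \ref{thm:main} satisfies
\[
\|\tilde Q[T,\cdot]^{-1}\|_2^2\le\|R_T^{-1}\|_2^2\,\|R\|_2^2\le\frac34\Big(\frac{1+2\nu}{1-2\nu}\Big)^2n\le\frac{48}{49}\,n .\qedhere
\]
\end{proof}

\begin{rema}
For $\nu=0$, the constant in Theorem \ref{thm:main} could not be less than $1$; see \cite{Nesterenko}. The size of $\nu$ affects only how large $n$ has to be. By \eqref{eq:frob}, the set $T$ of Theorem \ref{thm:main} also satisfies $\|H_T\|_{2,1}=O(r^{1/4})\,z^*$.
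\end{rema}

We will split the noise into three independent parts. The first carries almost all of the variance and makes the matrix regular. The second produces exponentially many blocks with few singular values below the target. The third lifts those singular values, by Proposition \ref{prop:lift}.

\subsection{Counting well-conditioned blocks}

Put $\xi:=1.38$, and note that $4/3<\xi<2\ln2$. Let $\kappa_0:=c_{\alpha/2}\,\nu$.

\begin{prop}\label{prop:count}
There are constants $K,c_1>0$ with the following property. Let $X_0$ be $(\alpha/2,\kappa_0)$-regular, and put
\begin{equation}\label{eq:setup}
x:=\xi\,\smin(X_0)^2/n,\qquad v:=Kn^{-3/2},\qquad X:=X_0+\sqrt v\,G .
\end{equation}
Then $\sum_S\Prob\big(\smin(X_S)\ge\sqrt x\big)\ge e^{c_1n}$, where the sum is over all $r$-sets.
\end{prop}

For $Y\in\R^{r\times n}$ of rank $r$ and positive weights $\lambda\in\R^n$, \emph{weighted volume sampling} is the distribution
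\[
\mu_Y(S):=\frac{\det(Y_S)^2\prod_{i\in S}\lambda_i}{\det(Y\diag(\lambda)Y^\top)}
\]
on $r$-sets. With $p_i:=\Prob_{S\sim\mu_Y}(i\in S)$, we define
\[
\Theta(Y):=\frac12\sum_{i=1}^nh(p_i),\qquad D(Y):=\sum_{i=1}^n\big(\lambda_i(1-p_i)+p_i/\lambda_i\big).
\]
A theorem of Anari, Oveis Gharan and Vinzant \cite[Section 5]{AOV} states that a distribution on sets whose generating polynomial is log-concave has entropy at least $\sum_ip_i\ln(1/p_i)$. It applies to $\mu_Y$. It also applies to the law of the complement of $S$, which is again a volume sampling. Averaging the two bounds gives
\begin{equation}\label{eq:entropy}
-\sum_S\mu_Y(S)\ln\mu_Y(S)\ge\Theta(Y).
\end{equation}

The quantity $D(Y)$ controls the small singular values of a sampled block. We measure them by
\[
\ell_S(s):=\ln\det\big(I+s(Y_SY_S^\top)^{-1}\big).
\]

\begin{lemm}\label{lem:density}
Let $\lambda\in[1/\Lambda,\Lambda]^n$, $s>0$ and $\eta:=\sqrt s/\smin(Y)$. Then
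\[
\ln\E_{S\sim\mu_Y}\,e^{\ell_S(s)}\le\eta D(Y)+2n\Lambda^2\eta^2 .
\]
\end{lemm}

\begin{proof}
We have $sI\preceq\eta^2YY^\top$. So, by the Cauchy--Binet formula,
\[
\det(Y_S)^2e^{\ell_S(s)}\le\det(Y_SY_S^\top+\eta^2YY^\top)\le(1+\eta^2)^r\sum_T\det(Y_T)^2\,\eta^{2|T\setminus S|}.
\]
Exchanging the sums over $S$ and $T$, and using $|S\setminus T|=|T\setminus S|$, we get
\begin{align*}
\E\,e^{\ell_S(s)}&\le(1+\eta^2)^r\sum_T\mu_Y(T)\sum_S\prod_{i\in S\setminus T}\eta\lambda_i\prod_{i\in T\setminus S}\frac{\eta}{\lambda_i}\\
&\le(1+\eta^2)^r\prod_{i=1}^n(1+\eta\lambda_i)\cdot\E_{T\sim\mu_Y}\prod_{i\in T}z_i\,,\qquad\text{where } z_i:=\frac{1+\eta/\lambda_i}{1+\eta\lambda_i}.
\end{align*}
Let the columns of $Q$ be an orthonormal basis of the row space of $Y\diag(\lambda)^{1/2}$. Row $i$ of $Q$ has squared norm $p_i$, and the last expectation equals
\[
\det(Q^\top\diag(z)Q)\le\exp\Big(\sum_ip_i(z_i-1)\Big).
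\]
The claim follows from $z_i-1\le\eta/\lambda_i-\eta\lambda_i+\eta^2\Lambda^2$.
\end{proof}

We choose the weights by a fixed-point argument, so that $\Theta$ controls $D^2/n$ with an absolute constant. This is the step that makes the final bound independent of $\nu$.

\begin{lemm}\label{lem:weights}
Let $Y$ be $(\alpha/2,\kappa_0)$-regular, and put $\Lambda:=\exp(72/\kappa_0^2)$. There are weights $\lambda\in[1/\Lambda,\Lambda]^n$ for which
\[
D(Y)^2\le\frac{2n\,\Theta(Y)}{\ln2},
\]
and for which $D(Y)$ and $\Theta(Y)$ both lie between positive constant multiples of $n$.
\end{lemm}

\begin{proof}
Let $y_i$ be column $i$ of $Y$, and put $\lambda_i^*:=\sqrt{p_i/(1-p_i)}$. Then
\[
(\lambda_i^*)^2=\lambda_i\,y_i^\top\Big(\sum_{l\ne i}\lambda_ly_ly_l^\top\Big)^{-1}y_i .
\]
Regularity, applied to sets of size $1$ and $n-1$, gives $\kappa_0/(6\Lambda)\le\lambda_i^*\le6\Lambda/\kappa_0$ for every $\lambda\in[1/\Lambda,\Lambda]^n$. So the $p_i$ are bounded away from $0$ and $1$, which proves the last assertion.

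By Brouwer's theorem, there is a $\lambda$ such that each $\lambda_i$ is the point of $[1/\Lambda,\Lambda]$ nearest to $\lambda_i^*$. The $i$-th term of $D(Y)$ is
\[
d_i=\sqrt{p_i(1-p_i)}\,\big(\lambda_i/\lambda_i^*+\lambda_i^*/\lambda_i\big).
\]
If $\lambda_i=\lambda_i^*$, then $d_i^2=4p_i(1-p_i)\le h(p_i)/\ln2$, by a standard bound on the binary entropy. Otherwise, $\lambda_i/\lambda_i^*\in[\kappa_0/6,6/\kappa_0]$ and $\min\{p_i,1-p_i\}\le\Lambda^{-2}$. In that case,
\[
d_i^2\le144\kappa_0^{-2}\,p_i(1-p_i)=2\ln\Lambda\cdot p_i(1-p_i)\le h(p_i).
\]
Hence $D(Y)^2\le n\sum_id_i^2\le2n\Theta(Y)/\ln2$.
\end{proof}

To estimate the probability that a block is well conditioned, we add $x$ to all of its squared singular values and compute the effect on the Gaussian density. This shift is classical for Wishart matrices; see \cite{Edelman}.

\begin{proof}[Proof of Proposition \ref{prop:count}]
Fix the weights that Lemma \ref{lem:weights} gives for $X_0$. Write $\Theta:=\Theta(X_0)$, $D:=D(X_0)$ and $\sigma:=\smin(X_0)\in[\kappa_0,6]$. Let
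\[
\chi(X):=\min\big\{1,\max\{0,\,2-n^{1/5}\|X-X_0\|_2\}\big\}.
\]
For each fixed $K$, we have $\E\chi(X)=1-o(1)$. On the support of $\chi$, we have $\smin(X)=\sigma+o(1)$, $\Theta(X)=\Theta+o(n)$ and $D(X)=D+o(n)$, uniformly. Let $\varphi$ be the density of $X$, and let $\bar\E$ denote expectation over pairs $(X,S)$ with density proportional to $\chi(X)\varphi(X)\mu_X(S)$.

\medskip\noindent{\bf Change of variables:}
For an invertible $Y\in\R^{r\times r}$, put $\psi(Y):=Y(I+x(Y^\top Y)^{-1})^{1/2}$. This map keeps the orthogonal polar factor $O$ of $Y$ and replaces $W:=Y^\top Y$ by $W+xI$. It is a diffeomorphism onto the set where $\smin>\sqrt x$. Lebesgue measure is proportional to $\det(W)^{-1/2}\,dW\,dO$, so the Jacobian of $\psi$ is $\det(I+xW^{-1})^{-1/2}$.

Let $\Delta=\Delta(X,S)\in\R^{r\times n}$ equal $\psi(X_S)-X_S$ in the columns $S$ and vanish elsewhere. With $\ell_S$ now referring to $X$, we have
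\[
\Prob\big(\smin(X_S)\ge\sqrt x\big)=\int\varphi(X+\Delta)\,e^{-\ell_S(x)/2}\,dX .
\]
Sum over $S$, insert the factor $\chi\le1$, and apply Jensen's inequality under $\bar\E$. Using \eqref{eq:entropy}, we obtain
\begin{equation}\label{eq:jensen}
\ln\sum_S\Prob\big(\smin(X_S)\ge\sqrt x\big)\ge\Theta-\bar\E\left[\frac{\ell_S(x)}2+\frac{\|\Delta\|_F^2}{2v}+\frac{\langle X-X_0,\Delta\rangle}{v}\right]-o(n).
\end{equation}

\medskip\noindent{\bf Moments of the resolvent:}
Let $w_1,\dots,w_r$ be the squared singular values of $X_S$, and put $f(s):=\sum_i(w_i+s)^{-1}$. The inequality $\ln(1+2s/w)\ge2s/(w+s)$ gives $f(s)\le\ell_S(2s)/(2s)$. Put $B(s):=\ln\bar\E\,e^{\ell_S(2s)}$. Uniformly for $0<s\le x$, we have
\begin{equation}\label{eq:B}
B(s)\le(1+o(1))\frac{D\sqrt{2s}}{\sigma}\qquad\text{and}\qquad B(s)=O(n^2s).
\end{equation}
The first bound comes from Lemma \ref{lem:density}, and it implies the second for $s\ge n^{-2}$. For smaller $s$, use that $e^{B(s)}$ is convex in $s$ and equals $1$ at $s=0$. Splitting the range of integration at $n^{-2}$, we get
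\begin{equation}\label{eq:err}
\sqrt x\int_0^xB(s)\,s^{-3/2}\,ds=O(\sqrt n\,\ln n).
\end{equation}

A random variable $\ell\ge0$ with $\ln\E e^\ell=B$ satisfies $\E\ell\le B$ and $\E\ell^2\le B^2+4B$. For $B\le1$, the second bound follows from $\ell^2\le2(e^\ell-1)$. For $B\ge1$, it follows from the concavity of $(1+\ln u)^2$ on $u\ge1$. Therefore
\begin{equation}\label{eq:moments}
\bar\E f(s)\le\frac{B(s)}{2s},\qquad \bar\E f(s)^2\le\frac{B(s)^2+4B(s)}{4s^2}.
\end{equation}

We can now bound the first two terms under the expectation in \eqref{eq:jensen}. We have $\bar\E\,\ell_S(x)=O(\sqrt n)$. Also,
\[
\|\Delta\|_F^2=\sum_i(\sqrt{w_i+x}-\sqrt{w_i})^2\le x^2f(x).
\]
So $\bar\E\|\Delta\|_F^2/(2v)\le C_2n/K$, with $C_2$ independent of $K$.

\medskip\noindent{\bf Integration by parts:}
The matrix $\Delta$ has norm at most $\sqrt x$, and its derivative in $X$ is $O(1+1/\smin(X_S))$. Because $\mu_X(S)$ contains the factor $\det(X_S)^2$, the vector field $\chi(X)\mu_X(S)\Delta$ is Lipschitz with compact support. Gaussian integration by parts gives
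\[
\bar\E\,\frac{\langle X-X_0,\Delta\rangle}{v}=\bar\E\big[\dive\Delta+\partial_\Delta\ln\mu_X(S)\big]+O(n^{1/5}\sqrt x),
\]
where $\partial_\Delta$ is the derivative in the direction $\Delta$, and the last term comes from differentiating $\chi$.

Put $g(w):=\sqrt{w(w+x)}-w$. The Stieltjes transform of the semicircle law on $[0,x]$ gives
\[
g(w)=\frac x2-\frac1\pi\int_0^x\frac{\sqrt{s(x-s)}}{w+s}\,ds=\frac1\pi\int_0^x\sqrt{\frac{x-s}{s}}\,\frac{w}{w+s}\,ds .
\]
The denominator of $\mu_X(S)$ contributes $O(n\|\Delta\|_2)=O(\sqrt n)$ to $\partial_\Delta\ln\mu_X(S)$. The numerator contributes
\[
2\sum_i\frac{g(w_i)}{w_i}=\frac2\pi\int_0^x\sqrt{\frac{x-s}{s}}\,f(s)\,ds ,
\]
whose expectation is $O(\sqrt n\ln n)$ by \eqref{eq:err} and \eqref{eq:moments}.

The matrix $\psi(X_S)-X_S$ arises by applying the decreasing function $t\mapsto\sqrt{t^2+x}-t$ to the singular values of $X_S$. By the standard formula for such maps (see \cite{CST}), $\dive\Delta$ is the sum of the derivatives of this function at the singular values, plus the first sum below. Thus, almost everywhere,
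\[
\dive\Delta\le\sum_{i\ne l}\frac{g(w_i)-g(w_l)}{w_i-w_l}\le\frac1\pi\int_0^x\sqrt{s(x-s)}\,f(s)^2\,ds .
\]
By \eqref{eq:B}--\eqref{eq:moments} and Lemma \ref{lem:weights},
\[
\bar\E\dive\Delta\le\frac{D^2}{2\sigma^2}\cdot\frac1\pi\int_0^x\sqrt{\frac{x-s}{s}}\,ds+o(n)
=\frac{D^2x}{4\sigma^2}+o(n)\le\frac{\xi}{2\ln2}\,\Theta+o(n).
\]

Altogether, the right-hand side of \eqref{eq:jensen} is at least
\[
\Big(1-\frac{\xi}{2\ln2}\Big)\Theta-\frac{C_2n}{K}-o(n).
\]
Because $\xi<2\ln2$ and $\Theta=\Omega(n)$, it suffices to take $K$ large.
\end{proof}

\subsection{Decoupling the blocks}

Proposition \ref{prop:count} bounds only an expected number of blocks. We will compare the true model with one in which each block has its own independent copy of the second part of the noise. The comparison needs the following lemma. For $Y\in\R^{r\times r}$, let $P(Y)$ be the orthogonal projector onto the span of the left singular vectors whose singular values are at most $y_0:=9/\sqrt n$.

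\begin{lemm}\label{lem:overlap}
Fix $\delta\in(0,1/2)$ and $\zeta>0$. Let $v_0\ge\nu^2/(2n)$ and $v_0+v\le\nu^2/n$. Let $G'$ and $G''$ be standard Gaussian matrices, with the pair $(G',G'')$ independent of $G_0$, and put
\[
Y':=R_0+\sqrt{v_0}\,G_0+\sqrt v\,G',\qquad Y'':=R_0+\sqrt{v_0}\,G_0+\sqrt v\,G'' .
\]
For all $r$-sets $S,T$ with $|T\setminus S|\ge\delta n$,
\[
\Prob\big(\|P(Y'_S)P(Y''_T)\|_*>\zeta\sqrt n\big)\le3\cdot10^{-n}.
\]
\end{lemm}

\begin{proof}
Put $\kappa:=c_\delta\nu$, $P':=P(Y_S')$, $P'':=P(Y_T'')$ and $d:=|T\setminus S|$. Condition on everything except the columns $T\setminus S$ of $G_0$. This fixes $P'$ and $Y''_{S\cap T}$. Let the columns of $Q\in\R^{r\times d}$ be an orthonormal basis of the orthogonal complement of the range of $Y''_{S\cap T}$. Then $M:=(Y''_{T\setminus S})^\top Q$ is a fixed $d\times d$ matrix plus $\sqrt{v_0}$ times a standard Gaussian matrix.

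Let $\mathcal L\subseteq\R^d$ be the range of $Q^\top P'$, and let $k:=\dim\mathcal L$. Condition further on the restriction of $M$ to $\mathcal L^\perp$, and choose a $k$-dimensional subspace $\mathcal K$ orthogonal to $M\mathcal L^\perp$. Let $\hat M$ be the restriction of $M$ to $\mathcal L$, followed by the projection onto $\mathcal K$. In orthonormal bases, $\hat M$ is a fixed $k\times k$ matrix plus $\sqrt{v_0}$ times a standard Gaussian matrix.

Now suppose that $Y'$ and $Y''$ are $(\delta,\kappa)$-regular and that $\|P'P''\|_*>\zeta\sqrt n$. The rank of $P'$, and hence $k$, is at most $9\sqrt n/\kappa$. So $P'P''$ has at least $j:=\lceil\zeta\sqrt n/2\rceil$ singular values that are at least $\zeta':=\zeta\kappa/18$. There is therefore a $j$-dimensional subspace whose unit vectors $w$ satisfy
\[
\|P'w\|_2\ge\zeta'\qquad\text{and}\qquad\|(Y_T'')^\top w\|_2\le y_0 .
\]
By regularity, the component of such a $w$ in the range of $Y''_{S\cap T}$ has norm at most $y_0/\kappa$. Hence $\|MQ^\top w\|_2\le7y_0/\kappa$, and the projection $z$ of $Q^\top w$ onto $\mathcal L$ has norm at least $\zeta'-y_0/\kappa\ge\zeta'/2$. By the choice of $\mathcal K$, we have $\|\hat Mz\|_2\le7y_0/\kappa$. The map $w\mapsto z$ is linear and injective, so
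\[
N\big(\hat M,\ 14y_0/(\kappa\zeta')\big)\ge j .
\]
When $k\le9\sqrt n/\kappa$, Theorem \ref{thm:szarek} bounds the conditional probability of this event by $(O(n^{-1/4}))^{j^2}\le10^{-n}$. Regularity fails with probability at most $2\cdot10^{-n}$.
\end{proof}

Take $K$ and $c_1$ from Proposition \ref{prop:count}. Fix $\delta\in(0,1/2)$ with $2h(\delta)\le c_1/2$, and put $\epsilon:=1/200$. None of these constants depends on the parameter $\theta$ below.

\begin{prop}\label{prop:soft}
Fix $\theta>0$. Let $X_0:=R_0+\sqrt{v_0}\,G_0$, and define $x$, $v$ and $X$ by \eqref{eq:setup}, where $\nu^2/(2n)\le v_0\le\nu^2/n-v$. With high probability, there is a $\delta$-separated family of at least $e^{c_1n/4}$ sets $S$ with
\[
N\big(X_S,(1-\epsilon)\sqrt x\big)\le\theta\sqrt n .
\]
\end{prop}

\begin{proof}
We work on the event that $X_0$ is $(\alpha/2,\kappa_0)$-regular, where $\kappa_0/\sqrt n\le\sqrt x\le y_0$. By Proposition \ref{prop:count} and \eqref{eq:color}, there is a $\delta$-separated family $\F$, depending only on $X_0$, with
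\begin{equation}\label{eq:family}
\sum_{S\in\F}\Prob\big(\smin(X_S)\ge\sqrt x\ \big|\ X_0\big)\ge e^{c_1n/2}.
\end{equation}

Let $\omega:\R\to[0,1]$ be smooth and even, equal to $1$ on $[0,1-\epsilon]$, and equal to $0$ on $[1,\infty)$. For $Y\in\R^{r\times r}$ with singular values $\sigma_i(Y)$, put
\[
F(Y):=-\frac{\sqrt n}{\theta}\sum_{i=1}^r\omega\big(\sigma_i(Y)/\sqrt x\big).
\]
This function is smooth, with bounded derivatives. Its gradient satisfies $\nabla F(Y)=P(Y)\nabla F(Y)$ and $\|\nabla F(Y)\|_2\le C_3n$, where $C_3$ depends on $\theta$.

We use Gaussian interpolation; see \cite[Section 1.3]{Talagrand}. Take independent matrices $G^S$, one for each $r$-set. For $0\le u\le1$, define
\[
Y^S(u):=\big(X_0+\sqrt{uv}\,G+\sqrt{(1-u)v}\,G^S\big)_S\,,\qquad Z(u):=\sum_{S\in\F}e^{F(Y^S(u))},
\]
and $\Phi(u):=\E[\ln Z(u)\mid X_0]$.

At $u=0$, the blocks are independent given $X_0$, and each has the law of $X_S$. By \eqref{eq:family} and Chebyshev's inequality, at least $\frac12e^{c_1n/2}$ of them have $F=0$, except with probability $4e^{-c_1n/2}$. We always have $F\ge-n^{3/2}/\theta$. So $\Phi(0)\ge c_1n/2-O(1)$.

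Let $\pi_S:=e^{F(Y^S(u))}/Z(u)$, and let $\Gamma^S\in\R^{r\times n}$ equal $\nabla F(Y^S(u))$ in the columns $S$ and vanish elsewhere. The covariance within a block does not depend on $u$, while an entry shared by two blocks has covariance $uv$ between them. Hence
\[
\Phi'(u)=-\frac v2\,\E\Big[\sum_{S\ne T}\pi_S\pi_T\langle\Gamma^S,\Gamma^T\rangle\ \Big|\ X_0\Big].
\]
We have
\[
|\langle\Gamma^S,\Gamma^T\rangle|\le C_3^2n^2\,\big\|P(Y^S(u))P(Y^T(u))\big\|_* .
\]
There are at most $4^n$ pairs with $|T\setminus S|\ge\delta n$. By Lemma \ref{lem:overlap}, the largest of their nuclear norms has expectation $o(\sqrt n)$, uniformly in $u$. So, on our event, $|\Phi(1)-\Phi(0)|$ has expectation $o(vn^{5/2})=o(n)$. By Markov's inequality, $\Phi(1)\ge c_1n/2-o(n)$ with high probability.

The Gaussian Poincar\'e inequality bounds the variance of $\ln Z(1)$, given $X_0$, by $v\cdot n(C_3n)^2=O(n^{3/2})$. So, with high probability,
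\[
Z(1)=\sum_{S\in\F}e^{F(X_S)}\ge e^{c_1n/3}.
\]
Every term is at most $1$, and the terms with $F(X_S)\le-n$ sum to at most $1$. Thus at least $e^{c_1n/4}$ sets have $F(X_S)>-n$, and these sets have the stated property.
\end{proof}

We now have everything needed for the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\kappa:=\min\{c_\delta\nu,\kappa_0/3\}$ and $\beta:=c(\epsilon)\kappa\kappa_0$, and choose $\theta>0$ with $81\theta/\beta\le c_1\kappa^2/5000$. Let
\[
v:=Kn^{-3/2},\qquad v':=\beta n^{-3/2},\qquad v_0:=\nu^2/n-v-v' .
\]
With independent Gaussian matrices, write
\[
X_0=R_0+\sqrt{v_0}\,G_0,\qquad X=X_0+\sqrt v\,G,\qquad R=X+\sqrt{v'}\,G' .
\]
With high probability, $X_0$ is $(\alpha/2,\kappa_0)$-regular, $X$ is $(\delta,c_\delta\nu)$-regular, and the family of Proposition \ref{prop:soft} exists. Condition on such $X_0$ and $X$.

Put $b:=(1-\epsilon)\sqrt x$, so that $\kappa_0/\sqrt n\le b\le9/\sqrt n$. By the choice of $\kappa$, we have $N(X_S,y)\le ny/\kappa$ for all $y\ge b$. Distinct members of the family have $|S\cup T|\ge r+\delta n$, so $\smin(X_{S\cup T})\ge\kappa$. Also, $v'\le c(\epsilon)\kappa b/n$. So Proposition \ref{prop:lift} applies with $j=\theta\sqrt n$, and its probability of failure is at most
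\[
10^{-n}+8\exp\Big(\frac{81\theta n}{\beta}-\frac{c_1\kappa^2n}{2304}\Big)=o(1).
\]
We obtain $T$ with
\[
\smin(R_T)^2\ge(1-\epsilon)^4\xi\,\smin(X_0)^2/n\ge1.35\,\smin(X_0)^2/n .
\]
Finally, $\|R-X_0\|_2=O(n^{-1/4})$ with high probability, so $\smin(X_0)=(1+o(1))/\|A^\dagger\|_2$. Because $1.35>4/3$, the theorem follows.
\end{proof}

\section{Limiting what column blocks and stable rules can achieve}\label{sec:lower}

In this section, $R=G/\sqrt n$. By Lemma \ref{lem:regular}, with high probability $\|A^\dagger\|_2=O(1)$, and so $z^*\le\|A^\dagger\|_{2,1}=O(n)$. A union bound shows that the exponents in Theorems \ref{thm:poly} and \ref{thm:main} cannot be lowered.

\begin{prop}
There is $c=c(\alpha)>0$ such that, with high probability, every $r$-set $T$ satisfies
\[
\|H_T\|_{2,1}\ge c\,r^{1/4}z^*\qquad\text{and}\qquad\|H_T\|_2\ge c\sqrt n\,\|A^\dagger\|_2 .
\]
\end{prop}

\begin{proof}
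Let $k:=\lceil2\sqrt n\rceil$, and let $I\subset T$ with $|I|=k$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the range of $G_{T\setminus I}$. The rows $I$ of $G_T^{-1}$ form the matrix $M^{-1}Q^\top$, where $M:=Q^\top G_I$ is a $k\times k$ standard Gaussian matrix.

If all of these rows have norm at most $1/(2\sqrt k)$, then $\|M\|_F\ge k/\|M^{-1}\|_F\ge2k$. This has probability at most $e^{-k^2/2}\le e^{-2n}$, and there are at most $4^n$ pairs $(I,T)$. So, with high probability, every $R_T^{-1}$ has at least $r-k$ rows of norm $\Omega(n^{1/4})$. This gives the first claim. It also gives $\|R_T^{-1}\|_F^2=\Omega(n^{3/2})$, and then \eqref{eq:frob}, with $\beta$ a large constant, gives the second.
\end{proof}

Our existence proofs do not say how to find $T$. The next result shows that any rule that finds such a set must be very sensitive to its input. Let $G'$ be obtained from $G$ by resampling column $i$, where $i$ is uniformly random. A possibly randomized selection rule is \emph{$(L,q)$-stable} if, conditionally on $(G,G',i)$, its outputs $T$ on $G$ and $T'$ on $G'$ can be coupled so that, overall, $\Prob(|T\setminus T'|>L)\le q$. Such stability conditions are common in the study of random optimization problems; see \cite{Gamarnik}. Conditioning on one of two correlated instances, as we do, is an idea used in \cite{HS}.

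\begin{theo}\label{thm:stable}
There is $c=c(\alpha)>0$ such that the output $T$ of every $(L,q)$-stable rule satisfies
\[
\|H_T\|_{2,1}\ge c\,\sqrt{\frac{r}{(L+1)\ln n}}\;z^*
\]
with probability at least $1-2q/\alpha-o(1)$.
\end{theo}

\begin{proof}
Put $t:=\sqrt{(4L+2)\ln n}$, and call a row \emph{short} if its norm is at most $1/t$. Condition on $(G',T',i)$. Column $i$ of $G$, which we call $g$, is still standard Gaussian.

At most $n^{2L}$ $r$-sets $S$ have $|S\setminus T'|\le L$. If such an $S$ contains $i$, then row $i$ of $G_S^{-1}$ has norm $1/|\langle u,g\rangle|$, where $u$ is a unit normal to the columns $S\setminus\{i\}$ and is determined by $G'$. This row is short with probability at most $2e^{-t^2/2}$. Hence
\[
\Prob\big(i\in T\text{ and row $i$ of $G_T^{-1}$ is short}\big)\le q+2/n .
\]
The index $i$ is independent of $(G,T)$, so the expected number of short rows of $G_T^{-1}$ is at most $qn+2$. With probability at least $1-2(qn+2)/r$, fewer than $r/2$ rows are short. In that case $\|H_T\|_{2,1}\ge r\sqrt n/(2t)$, and the claim follows from $z^*=O(n)$.
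\end{proof}

\begin{rema}
Volume sampling is $(2,0)$-stable. Its laws on $G$ and on $G'$ agree when conditioned on $i\notin T$, and by the stochastic covering property (see \cite{PP}), each can be coupled to within one swap of that common law. By Theorem \ref{thm:stable}, a rule that attains the optimal order $r^{1/4}$ with high probability must, with constant probability, replace $\Omega(\sqrt r/\log r)$ selected columns when one input column is resampled.
\end{rema}

\section{Conclusions}\label{sec:concl}

For randomly perturbed matrices with $r$ proportional to $n$, we have determined the order of the price of using the fewest possible nonzero rows. Over all base matrices, it is $r^{1/4}$ for the 2,1-norm and $\sqrt n$ for the spectral norm. In the spectral case, the constant is below the one conjectured in \cite{GTZ}. So, in high dimension, any counterexample to that conjecture is removed by almost all perturbations of an arbitrarily small fixed size.

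Two questions remain. The first is whether the noise can be dispensed with. For $\nu=0$, our arguments give no improvement of the known exponents. The second is whether the blocks that we have shown to exist can be found in polynomial time. Theorem \ref{thm:stable} is evidence against this, but it covers only stable rules, and we do not know whether the local searches and the ADMM algorithms of \cite{PFLX} are stable.

\appendix

\section{Regularity of perturbed matrices}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Here $C$ denotes absolute constants. Gaussian concentration gives $\Prob(\|G\|_2>5\sqrt n)\le e^{-9n/2}$, which handles the first condition of regularity.

For the third condition, take $c_\delta\le1/(\sqrt2\,eC_1)$. Theorem \ref{thm:szarek} then gives
\[
\Prob\big(N(Y_T,j\kappa/n)\ge j\big)\le e^{-j^2}.
\]
If $j:=N(Y_T,y)$ exceeds $ny/\kappa$, then $N(Y_T,j\kappa/n)\ge j$. Summing over the integers $j>j_0$ proves \eqref{eq:single}. With $j_0=3\sqrt n$ and a union bound over $T$, the third condition fails with probability at most $2^{n+1}e^{-9n}$.

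For the second condition, we adapt an argument of \cite{SST}. Let $M\in\R^{k\times l}$ be $Y_I$ or its transpose, whichever has $d:=k-l\ge\delta n$. For a fixed unit vector $z$, the number $z^\top(M^\top M)^{-1}z$ is the inverse square of the distance from $Mz$ to the subspace $Mz^\perp$. Given the restriction of $M$ to $z^\perp$, this distance is the norm of a Gaussian vector in $\R^{d+1}$ with covariance $vI$. By Anderson's inequality, its negative moments are largest when the mean is zero. Therefore
\[
\E\big(z^\top(M^\top M)^{-1}z\big)^{d/2}\le(2v)^{-d/2}\,\frac{\Gamma(1/2)}{\Gamma((d+1)/2)}\le\Big(\frac{C}{vd}\Big)^{d/2}.
\]

Now let $z$ be an independent standard Gaussian vector, and let $g$ be its component along a right singular vector for $\smin(M)$. Then $z^\top(M^\top M)^{-1}z\ge g^2/\smin(M)^2$. We have $\E|g|^d\ge(d/C)^{d/2}$ and $\E\|z\|_2^d\le(Cn)^{d/2}$. It follows that
\[
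\E\,\smin(M)^{-d}\le\Big(\frac{Cn}{vd^2}\Big)^{d/2}\le\Big(\frac{C}{\delta\nu}\Big)^{d}.
\]
So $\Prob(\smin(M)<\kappa)\le(Cc_\delta/\delta)^{d}\le100^{-n}$ when $c_\delta$ is small. A union bound over the at most $2^n$ sets $I$ handles the second condition. The three failure probabilities sum to at most $10^{-n}$.
\end{proof}

\end{document}
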